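# Long Branched Rollouts Reduce Model Bias in Meta-Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based meta-reinforcement learning (RL) can train a history-conditioned critic on a mixture of real trajectories and $k$-step branched model rollouts. Existing guarantees for branched rollouts degrade with the model error and recommend $k=1$. We ask whether such a critic can tell from its input which trajectories came from the model, and what follows if it can. We show that it implicitly performs change-point detection. At any fixed mixture ratio, the model error that reaches the critic is $O(k^{-1/2})$ **for every model**, and we determine how much history this requires. With on-policy data, geometric rollout lengths and value functions of bounded span, the learned policy is also $O(k^{-1/2})$-optimal in the real environment for a suitable discount factor, however wrong the model is. These results concern the infinite-data limit, and both rates are tight.

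## 1. Introduction

A learned model supplies cheap training data, but its errors bias the policy. The usual remedy is the **branched rollout**, which starts on a real trajectory and runs the model for only $k$ steps (Janner et al., 2019). Hiraoka et al. (2021) brought it to meta-RL in their method M3PO. Their bound on the return discrepancy is linear in the model error, and it led them to choose $k=1$.

Two further components of their method play no part in that bound. The critic reads a **history**, so that it can infer the hidden task. In the variant M3PO-h, it is also trained on a **hybrid dataset**, of which a fraction $\beta$ is fictitious.

These components interact. In a hybrid dataset, "the model has taken over" is one more hidden change of task. This suggests a question that seems not to have been studied:

> *Does a meta-learner adapt to the difference between the model and the real environment? If so, how much harm can a wrong model do?*

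In this paper, we answer this question. Section 4 identifies the transition kernel that the critic fits, Section 5 gives guarantees and lower bounds, and Section 6 relates them to M3PO.

**Theoretical contributions:** (1) We bound the error of the fitted kernel in terms of the number of *rollouts* per real transition, regardless of how many fictitious transitions they contain. (2) We determine the worst-case error under a truncated history up to absolute constants. (3) We give a tight performance guarantee for the learned policy that contains no model-error term.

**Practical contribution:** (4) We show that, at a fixed mixture ratio, long rollouts protect against a wrong model, provided that the critic remembers more than the model does.

## 2. Related work

Janner et al. (2019), Fan and Ramadge (2021) and Hiraoka et al. (2021) analyze branched rollouts. Lai et al. (2021) analyze the mixture ratio for a state-conditioned critic. All of these guarantees need an accurate model. Hemo et al. (2026) remove simulator bias by replacing plain mixing with control variates, whereas we leave the learning rule unchanged.

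Ni et al. (2026) train a recurrent critic on real data and long branched rollouts, and find empirically that long rollouts help. Following Sims et al. (2024), they attribute this to reduced bootstrapping error. Our mechanism is different and acts on the model error itself. Wei et al. (2025) and Lei et al. (2026) observe that imitation policies trained on simulated and real data learn to distinguish the two domains.

The closest control result is by Chen et al. (2022). They show that the optimal history-dependent policy for a *fixed* finite mixture of communicating MDPs loses $\tilde O(\sqrt H)$ over a horizon $H$ in each of them. We borrow their comparison with an explicit base policy. In our setting the mixture weights are continually refreshed, at a rate that the policy can influence. The main step is to show that the policy gains little from this influence.

The weights that arise are Shiryaev–Roberts statistics (Shiryaev, 1963; Roberts, 1966). The proof of Theorem 1 resembles the fixed-share analysis of Herbster and Warmuth (1998). Theorem 2 uses the averaging over window lengths of Sharan et al. (2018). Theorem 4(c) is a quantitative case of incomplete learning (Rothschild, 1974).

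## 3. Preliminaries

### 3.1 Meta-reinforcement learning

The observation and action sets are finite. A history is $h_t=(o_0,a_0,\dots,o_t)$, and a window is $h_{s:t}=(o_s,a_s,\dots,o_t)$, where a negative $s$ is read as $0$. The reward $r_t=r(o_{t+1})\in[0,1]$ is part of the next observation.

Averaging over the hidden task gives a kernel $p(o\mid h,a)$. We allow $p$ and the model $\hat p$ to be arbitrary kernels defined on all histories. The real trajectory law of a policy $\sigma$ is $P^\sigma$. For a kernel $u$, the $\gamma$-discounted value of $\sigma$ is $V_u^\sigma$ and the optimal value is $V_u^*$. We put $H=1/(1-\gamma)$.

### 3.2 Branched rollouts

Real data follow $P=P^{\pi_{\mathcal D}}$, where $\pi_{\mathcal D}$ is the data-collection policy. A rollout branched at time $s$ follows $(\pi_{\mathcal D},p)$ before step $s$ and $(\pi,\hat p)$ from step $s$ on. We denote its law by $N_s$.

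Let $c_j$ be the probability that this rollout includes step $s+j$. For an integer $k\ge1$, we consider two schemes of mean length $k$:

- **Fixed length**, as in M3PO: $c_j=\mathbf 1\{j<k\}$.
- **Geometric length**, as in Fan and Ramadge (2021): $c_j=(1-1/k)^j$.

## 4. Formulating learning from the hybrid dataset

Fix the mixture ratio $\beta\in(0,1)$ and put

$$\omega=\frac{\beta}{1-\beta},\qquad \lambda=\frac{\omega}{k}.$$

Thus each real transition is accompanied by $\omega$ fictitious transitions, which come from $\lambda$ rollouts. Branch points are sampled uniformly from the real data, and every step of every rollout is kept. The training examples $(h_t,a_t,o_{t+1})$ at time $t$ therefore have the unnormalized law

$$\mu_t=P+M_t,\qquad M_t=\lambda\sum_{s=0}^t c_{t-s}N_s. \tag{1}$$

The mass of $M_t$ increases to $\omega$.

With unlimited data and capacity, least-squares regression on temporal-difference targets returns their conditional mean. The critic therefore solves the Bellman equation of the **hybrid kernel**

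$$q(o\mid h_t,a)=\mu_t(o\mid h_t,a).$$

A critic that sees only the time index and the last $W$ steps fits $q_W(o\mid h_t,a)=\mu_t(o\mid h_{t-W:t},a)$ instead. We write $q_\infty=q$. On inputs without data, we set these kernels to $\hat p$.

We call the dataset **on-policy** if $\pi=\pi_{\mathcal D}$ and this policy has full support. Action probabilities then cancel, and

$$q=zp+(1-z)\hat p,\qquad z(h_t)=\frac{P(h_t)}{\mu_t(h_t)}.$$

When $P(h_t)>0$,

$$\frac1{z(h_t)}=1+\lambda\sum_{s=0}^t c_{t-s}\prod_{u=s}^{t-1}\frac{\hat p(o_{u+1}\mid h_u,a_u)}{p(o_{u+1}\mid h_u,a_u)}. \tag{2}$$

The sum is a Shiryaev–Roberts statistic for a change from $p$ to $\hat p$. If the model is exact, its weight $1-z$ tends to the full $\beta$. The weight falls when recent observations contradict the model. Note that the on-policy kernel does not depend on $\pi$.

## 5. Performance guarantees

We use time-averaged errors. Divergences between kernels are evaluated at $(h_t,a_t)$, and those between policies at $h_t$.

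**Definition 1 (Model error).** For a kernel $u$,

$$\epsilon_T(u)=\frac1T\sum_{t<T}\mathbb E_P D_{TV}(p,u),\qquad K_T^\sigma(u)=\frac1T\sum_{t<T}\mathbb E_{P^\sigma}D_{KL}(p\|u).$$

**Definition 2 (Policy divergence).** $\kappa_T^\sigma=\frac1T\sum_{t<T}\mathbb E_{P^\sigma}D_{KL}(\sigma\|\pi_{\mathcal D})$.

Unless a scheme is named, results hold for both rollout schemes. Proofs are in the appendix.

### 5.1 Guarantee for a critic with the full history

**Theorem 1.** *For all $p,\hat p,\pi,\pi_{\mathcal D},\sigma$ and $T$,*

$$K_T^\sigma(q)\le\min\{K_T^\sigma(\hat p),\ \log(1+\lambda)+\kappa_T^\sigma\}.$$

*In particular, $\epsilon_T(q)\le\sqrt{\lambda/2}$. For on-policy data, $\kappa_T^\sigma$ can be omitted for every $\sigma$.*

The error is thus small if the model is accurate, and also if the rollouts are long and the real data are fresh.

### 5.2 Guarantee for a critic with a truncated history

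Suppose that $\hat p$ and $\pi$ read only $h_{t-L:t}$, as in M3PO, and that the critic reads $m$ further steps. Let

$$\eta_T=\frac1T\sum_{t<T}I_P(a_t,o_{t+1};h_t\mid h_{t-L:t})$$

be the information that truncation discards in the real data. It involves neither the model nor the rollouts.

**Theorem 2.** *For every $m\ge0$,*

$$\epsilon_T(q_{L+m})\le\sqrt{\frac\lambda2}+\sqrt{\frac12\left(\eta_T+\frac2k+\frac{\log(e/(1-\beta))}{m+1}\right)}.$$

*If $\eta_T=0$, then also $\epsilon_T(q_{L+m})\le\epsilon_T(\hat p)$.*

### 5.3 Guarantee for the learned policy

Small prediction error along real trajectories does not by itself make a policy good. The policy might avoid the actions that would expose the model. We next rule this out.

Call $\pi^\circ$ **$\zeta$-optimal for $q$** if $V_q^{\pi^\circ}\ge V_q^*-\zeta H$ at every history. For example, the soft-optimal policy at temperature $\alpha$ has $\zeta=\alpha\log|\mathcal A|$. It has full support, so it is a fixed point of on-policy training. We measure a policy by its real suboptimality along its own trajectory:

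$$\mathrm{Loss}(\pi^\circ)=\sup_{t\ge0}\ (1-\gamma)\,\mathbb E_{P^{\pi^\circ}}\big[V_p^*(h_t)-V_p^{\pi^\circ}(h_t)\big].$$

The term $t=0$ is the normalized gap in the true return.

**Theorem 3.** *Let the data be on-policy, and let $\pi^\circ$ be $\zeta$-optimal for $q$. Suppose that $V_p^*$ and $V_{\hat p}^*$ each have span (supremum minus infimum over histories) at most $D$.*

*(a) With geometric lengths and $k\ge4H/(1-\beta)$,*

$$\mathrm{Loss}(\pi^\circ)\le\frac1{1-\beta}\left(\frac{40(1+D)}{\sqrt H}+2\zeta\right).$$

*(b) With either scheme and any $k$,*

$$\mathrm{Loss}(\pi^\circ)\le\frac1{1-\beta}\left(\frac{13(1+D)}{\sqrt H}+4\lambda H+\zeta\right).$$

The span condition says that mistakes are recoverable in each kernel separately. It imposes no relation between $\hat p$ and $p$, which may be mutually singular at every step.

### 5.4 Comparison of the performance guarantees

For $m\in\{0,1,\dots,\infty\}$, put

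$$R=\sqrt{\frac{\beta}{(1-\beta)k}+\frac{\log(e/(1-\beta))}{m+1}}.$$

**Theorem 4.** *Let $\beta\ge1/2$.*

*(a) For all $k,L,m$ and $0<\epsilon\le1/4$, there is an instance of Section 5.2 with $\eta_T=0$ and $D_{TV}(p,\hat p)\le\epsilon$ everywhere, such that*

$$\liminf_T\epsilon_T(q_{L+m})\ge\min\{\epsilon,R\}/48.$$

*(b) Let $p,\hat p,\pi,\pi_{\mathcal D}$ be full-support distributions that ignore their inputs. If $D_{KL}(p\|\hat p)<D_{KL}(\pi\|\pi_{\mathcal D})$, then*

$$\lim_{k\to\infty}\liminf_T K_T^\pi(q)=D_{KL}(p\|\hat p).$$

*(c) With geometric lengths, for all $k$ and $\gamma$, there is an instance with $D=0$ in which every optimal policy for the on-policy kernel has loss at least $1/(130\sqrt{\min\{H,k\}})$.*

Part (b) shows that the coefficient of $\kappa_T^\sigma$ in Theorem 1 cannot be lowered. When the real data are stale, the agent's own actions make a real history look fictitious.

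**Corollary 1.** *Let $\beta\ge1/2$.*

1. *When $\eta_T=0$, the worst-case long-run error of $q_{L+m}$, over models with error at most $\epsilon\le1/4$, lies between $\min\{\epsilon,R\}/48$ and $2\min\{\epsilon,R\}$.*
2. *For fixed $\beta$ and $D$ and geometric lengths, the worst-case loss of optimal policies for the on-policy kernel, at the best discount factor, is $\Theta(k^{-1/2})$.*

The first statement follows from Theorems 1, 2 and 4(a), since $1/k\le\lambda$. The second follows from Theorems 3(a) and 4(c), with $H=(1-\beta)k/4$.

In contrast, $k=1$ gives the on-policy kernel $(1-\beta)p+\beta\hat p$. If $\beta>1/2$ and the model swaps two Bernoulli arms with means $3/4$ and $1/4$, the loss is $1/2$ for every discount factor.

## 6. Implications for M3PO

M3PO gives the model and the critic the same window, so $m=0$. Then $R\ge1$, and longer rollouts do not improve the order of the worst-case error. The ablation that favors $k=1$ in Hiraoka et al. (2021) also uses no hybrid dataset. Our results therefore do not conflict with theirs.

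They do suggest a different configuration. Keep a fixed share of recent real data, launch fewer and longer rollouts, and give the critic a much longer memory than the model. This needs no discriminator and no estimate of the model error. We have not tested it experimentally.

## 7. Conclusion

We showed that a history-conditioned critic treats the start of a branched rollout as a hidden change of task. This limits the harm done by any model, at a tight rate of $k^{-1/2}$.

Our results bound bias and do not address sample complexity. The control guarantee needs on-policy data, full histories and bounded spans. For fixed-length rollouts, Theorem 3(b) gives only $O(k^{-1/3})$, at $H\asymp k^{2/3}$, and we do not know whether this is tight.

## Appendix A

### A.1 Proof of Theorem 1

The kernel $q$ is a convex combination of $p$ and $\hat p$ at each input. Convexity of $D_{KL}$ gives the first bound.

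The laws $N_t$ and $P$ agree on $h_t$, and $c_j$ is nonincreasing with $c_0=1$. Hence, with $\mu_{-1}=P$,

$$\mu_t(h_t)\le\mu_{t-1}(h_t)+\lambda P(h_t)\le(1+\lambda)\mu_{t-1}(h_t). \tag{3}$$

If $P(h_T)>0$, telescoping gives

$$\prod_{t<T}\mu_t(a_t\mid h_t)\,q(o_{t+1}\mid h_t,a_t)=\prod_{t<T}\frac{\mu_t(h_{t+1})}{\mu_t(h_t)}\ge(1+\lambda)^{-T}\frac{P(h_T)}{P(h_0)}.$$

Equivalently,

$$\sum_{t<T}\log\frac{p(o_{t+1}\mid h_t,a_t)}{q(o_{t+1}\mid h_t,a_t)}\le T\log(1+\lambda)+\sum_{t<T}\log\frac{\mu_t(a_t\mid h_t)}{\pi_{\mathcal D}(a_t\mid h_t)}.$$

This holds $P^\sigma$-almost surely if $\kappa_T^\sigma<\infty$. Given $h_t$, the last summand has mean $D_{KL}(\sigma\|\pi_{\mathcal D})-D_{KL}(\sigma\|\mu_t(\cdot\mid h_t))$, which yields the second bound. For on-policy data that summand is zero. Pinsker's and Jensen's inequalities with $\sigma=\pi_{\mathcal D}$ give the bound on $\epsilon_T(q)$. ∎

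### A.2 Proof of Theorem 2

Let $B$ indicate whether an example comes from $P$ or from $M_t$, and let $Y=(a_t,o_{t+1})$. Write $I_t$ for mutual information under the normalized $\mu_t$, multiplied by the mass of $\mu_t$. Define

$$U_{s,t}=I_t(B;h_t\mid h_{s:t}),\qquad U'_{s,t}=I_t(B;h_{t+1}\mid h_{s:t+1}).$$

The function $\Psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$ is concave and nondecreasing in $b$, with derivative $\log(1+a/b)$. Bounding information by the entropy of $B$ gives

$$U_{s,t}\le\Psi(1,\omega)\le\log\frac e{1-\beta}. \tag{4}$$

**Lemma 1.** $U_{s,t+1}\le U'_{s,t}+2/k$.

*Proof.* Regard all measures as measures on $h=h_{t+1}$, and let $w=h_{s:t+1}$. Put

$$F(M)=\sum_w\Psi(P(w),M(w))-\sum_h\Psi(P(h),M(h)).$$

Then $U_{s,t+1}=F(M_{t+1})$ and $U'_{s,t}=F(M_t)$. By (1), $M_{t+1}+Z=M_t+\lambda P$, where $Z\ge0$ consists of the rollouts that end after step $t$.

For $v>0$ and $M=M_t+vP$,

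$$\frac{dF(M)}{dv}=\mathbb E_P\log\Big(1+\frac{P(w)}{M(w)}\Big)-\mathbb E_P\log\Big(1+\frac{P(h)}{M(h)}\Big)\le0.$$

Indeed, $M(w)/P(w)\ge\mathbb E_P[M(h)/P(h)\mid w]$, and $x\mapsto\log(1+1/x)$ is convex and decreasing. Thus $F(M_{t+1}+Z)\le F(M_t)$. Monotonicity and concavity of $\Psi$ now give

$$F(M_{t+1})\le F(M_t)+\sum_{h:P(h)>0}\frac{Z(h)P(h)}{M_{t+1}(h)}.$$

For geometric lengths with $k\ge2$, we have $Z=M_t/k\le M_{t+1}/(k-1)$. The sum is then at most $2/k$.

For fixed lengths, which include $k=1$, either $Z=0$ or $Z=\lambda N_{t+1-k}$. In the latter case, the arithmetic–harmonic mean inequality bounds each nonzero summand by

$$\frac1{k^2}\sum_{u=t+2-k}^{t+1}\frac{N_{t+1-k}(h)P(h)}{N_u(h)}.$$

Each fraction is the probability of $h$ under the law that uses $(\pi,\hat p)$ in steps $t+1-k,\dots,u-1$ and $(\pi_{\mathcal D},p)$ elsewhere. The sum over $h$ is therefore at most $1/k$. ∎

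Let $J_{t,W}=I_t(Y;h_t\mid h_{t-W:t})$, which is nonincreasing in $W$. For $W\ge L$ and $s=t-W$, the chain rule gives

$$\begin{aligned}J_{t,W}&=I_t(Y;h_t\mid h_{s:t},B)+I_t(Y;B\mid h_{s:t})-I_t(Y;B\mid h_t)\\&\le I_P(Y;h_t\mid h_{t-L:t})+U_{s,t}-U'_{s,t}.\end{aligned}$$

Here we used that a fictitious $Y$ depends on the history only through $h_{t-L:t}$.

Sum over $t<T$ and $L\le W\le L+m$, and group the terms by $s$. Both $U$ terms vanish for $s\le0$. There are at most $T$ other values of $s$, and each occurs with at most $m+1$ consecutive values of $t$. By Lemma 1 and (4), the $U$ terms of each group sum to at most $\log(e/(1-\beta))+2m/k$. Hence

$$\frac1T\sum_{t<T}J_{t,L+m}\le\eta_T+\frac2k+\frac{\log(e/(1-\beta))}{m+1}.$$

Since $P\le\mu_t$, we have $\mathbb E_PD_{KL}(q\|q_{L+m})\le J_{t,L+m}$. Pinsker's inequality, Jensen's inequality and Theorem 1 prove the first claim by the triangle inequality.

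If $\eta_T=0$, then $q_{L+m}$ is $P$-almost surely a convex combination of $p$ and $\hat p$. This proves the second claim. ∎

### A.3 Planning in a slowly refreshed mixture

Put $d=1+D$ and $\Gamma=d\sqrt H$. Label the kernels $p,\hat p$ as $p_1,p_2$, and define

$$g_i=(1-\gamma)\inf V_{p_i}^*,\qquad f_i=V_{p_i}^*-\inf V_{p_i}^*\in[0,D].$$

Choose the labels so that $G=g_1-g_2\in[0,1]$. A prime denotes a value at the next history. The action gaps $\Delta_i(h,a)\ge0$ of $p_i$ satisfy

$$g_i+f_i=\Delta_i+\mathbb E_{p_i}[r+\gamma f_i']. \tag{5}$$

In this subsection, $q=xp_1+(1-x)p_2$ is any mixture with a history-dependent weight $x\in[0,1]$. The Bayes update of the weight is $x^+=xp_1(o)/q(o)$, so $\mathbb E_qx^+=x$. Let $y=x(1-x)$.

Fix a starting history $h$ and a policy $\sigma$. Let $\mathcal S[\cdot]$ denote the expected discounted sum of a quantity under $(\sigma,q)$ from $h$, and put

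$$\mathcal R^\sigma=\mathcal S[x\Delta_1+(1-x)\Delta_2].$$

**Lemma 2.** *Suppose that $|x'-x^+|\le1/(4H)$ on every transition. Then:*

1. *For every $\sigma$, $\ |V_q^\sigma(h)-\mathcal S[g_2+Gx]+\mathcal R^\sigma|\le5D/4$.*
2. *For every $\sigma$, $\ G\,\mathcal S[y]\le\mathcal R^\sigma+2\Gamma$.*
3. *Some $\sigma$ has $\mathcal R^\sigma\le13\Gamma$.*

Part 2 says that when the two kernels promise different reward rates, a policy can stay uncertain between them only by incurring regret.

*Proof.* For bounded $u$, we have $\mathcal S[u-\gamma u']=u(h)$. If also $u\ge0$, then $\mathcal S[u-u']\le u(h)$. So every nonnegative 1-Lipschitz $\psi$ on $[0,1]$ satisfies

$$\mathcal S[\psi(x)-\psi(x^+)]\le\max\psi+\tfrac14. \tag{6}$$

Let $\delta=D_{TV}(p_1,p_2)$. Then $\mathbb E_q|x^+-x|=2y\delta$. Taking $\psi(x)=x(1-x)$ in (6) gives $\mathcal S[(x^+-x)^2]\le1/2$. By Cauchy–Schwarz,

$$\mathcal S[y\delta]\le\sqrt{H/8}\le\tfrac38\sqrt H. \tag{7}$$

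The total variation distances from $q$ to $p_1$ and $p_2$ are $e_1=(1-x)\delta$ and $e_2=x\delta$. Since $r+\gamma f_i'\in[0,d]$, equation (5) gives

$$\big|\mathbb E_q[r+\gamma f_i']-g_i-f_i+\Delta_i\big|\le de_i. \tag{8}$$

*Part 1.* Let $f=xf_1+(1-x)f_2\in[0,D]$. Averaging (5) gives

$$\mathbb E_q\big[r+\gamma(x^+f_1'+(1-x^+)f_2')\big]=g_2+Gx+f-x\Delta_1-(1-x)\Delta_2.$$

Replacing $x^+$ by $x'$ changes the left side by at most $D/(4H)$. Apply $\mathcal S$ and telescope $f$.

*Part 2.* Let $u=f_1-f_2\in[-D,D]$. Subtracting the two cases of (8) gives

$$G\le\Delta_1+\gamma\mathbb E_qu'-u+d\delta.$$

Multiply by $y\le x$, and use $\mathbb E_q|y'-y|\le2y\delta+1/(4H)$. This yields

$$Gy\le x\Delta_1+\gamma\mathbb E_q[y'u']-yu+3dy\delta+\frac D{4H}.$$

Applying $\mathcal S$ and (7), we get $G\mathcal S[y]\le\mathcal R^\sigma+D/2+9\Gamma/8$.

*Part 3.* Let $\xi=\min\{1/4,\ d/(G\sqrt H)\}$, with $\xi=1/4$ if $G=0$. Note that $1/(4\xi)\le\sqrt H$. The policy has a mode $i\in\{1,2\}$ and plays an action with $\Delta_i=0$. It starts in mode 1 if $x>\xi$, and in mode 2 otherwise. It moves to mode 2 when $x\le\xi$, and to mode 1 when $x\ge2\xi$.

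To count switches, let $A=2\xi$ in mode 1 and $A=x$ in mode 2. At each step,

$$\xi\Pr(\text{switch }1\to2)\le\mathbb E_q[A-A']+\frac1{4H}.$$

The expected discounted number of such switches is thus at most $2+\sqrt H$. Switches alternate, so the total is at most $5+2\sqrt H\le7\sqrt H$.

Now use (8) for the current mode $i$ and telescope $f_i$. Each switch costs at most $D$, so

$$V_q^\sigma(h)\ge\mathcal S[g_i-de_i]-7\Gamma.$$

It remains to bound the deficit $g_2+Gx-(g_i-de_i)$. There are three cases.

- In mode 2, $x<2\xi\le1/2$, and the deficit is at most $2d/\sqrt H+2dy\delta$.
- In mode 1 with $x\ge1/4$, it is at most $4dy\delta$.
- In mode 1 with $\xi<x<1/4$, we have $\xi G=d/\sqrt H$. The deficit is at most $de_1-3G/4\le d^2e_1^2/(3G)=\Gamma\xi e_1^2/3$.

For the last case, take $\psi(x)=\xi\log(1+x/\xi)\in[0,1]$. By Pinsker's inequality,

$$\mathbb E_q[\psi(x)-\psi(x^+)]=\xi D_{KL}\Big(q\,\Big\|\,\frac{\xi q+xp_1}{\xi+x}\Big)\ge\frac{\xi e_1^2}2\mathbf 1\{x>\xi\}.$$

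Then (6) gives $\mathcal S[\xi e_1^2\mathbf 1\{x>\xi\}]\le5/2$. With (7), the total discounted deficit is at most $(2+\frac32+\frac56)\Gamma$. Adding $7\Gamma$ for the switches and $5D/4$ from part 1 gives $\mathcal R^\sigma\le13\Gamma$. ∎

### A.4 Proof of Theorem 3

Under any real trajectory law, each product in (2) has mean at most one. Hence

$$\mathbb E_{P^{\pi^\circ}}[1/z(h_t)]\le1+\omega=\frac1{1-\beta}. \tag{9}$$

**Part (a).** Put $\rho=1-1/k\ge3/4$ and $\nu=\lambda+1/k=1/((1-\beta)k)\le1/(4H)$. On $h_{t+1}$ we have $\mu_{t+1}=\rho\mu_t+\nu P$. With $z^+=zp(o)/q(o)$, this gives

$$z'=\frac{z^+}{\rho+\nu z^+}. \tag{10}$$

Thus $|z'-z^+|=z'|1/k-\nu z^+|\le\nu$, and Lemma 2 applies with $x=z$ or $x=1-z$. Moreover,

$$0\le z'-\frac{z^+}{1+\lambda}=\frac{\nu z'(1-z^+)}{1+\lambda}\le\frac{z^+(1-z^+)}{3H}. \tag{11}$$

Let $\tilde\gamma=\gamma/(1+\lambda)$. We have $\mathcal S[z]=z(h)+\gamma\mathcal S[z']$, $\mathbb E_qz^+=z$ and $\mathbb E_q[z^+(1-z^+)]\le y$. Therefore

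$$0\le\mathcal S[z]-\frac{z(h)}{1-\tilde\gamma}\le\frac13\mathcal S[y].$$

By parts 1 and 2 of Lemma 2, there is a number $C(h)$, independent of $\sigma$, such that

$$|V_q^\sigma(h)-C(h)+\mathcal R^\sigma|\le\tfrac13\mathcal R^\sigma+2\Gamma.$$

Comparing $\pi^\circ$ with the policy from part 3 gives $\frac23\mathcal R^{\pi^\circ}\le\frac43\cdot13\Gamma+4\Gamma+\zeta H$. That is,

$$\mathcal R^{\pi^\circ}\le32\Gamma+\tfrac32\zeta H.$$

We now pass to the real environment. Write $\Delta^{(t)}$ for the action gap of $p$ at step $t$. By (11), $q(o)z'\ge zp(o)/(1+\lambda)$. Iterating from $h=h_t$ gives

$$\mathcal R^{\pi^\circ}\ge z(h_t)\,\mathbb E_{P^{\pi^\circ}}\Big[\sum_{j\ge0}\tilde\gamma^j\Delta^{(t+j)}\,\Big|\,h_t\Big].$$

Let $b_t=\sum_j\tilde\gamma^j\,\mathbb E_{P^{\pi^\circ}}\Delta^{(t+j)}$. By (9), $b_t\le(32\Gamma+\frac32\zeta H)/(1-\beta)$ for every $t$. Finally,

$$\mathbb E[V_p^*(h_t)-V_p^{\pi^\circ}(h_t)]=\sum_j\gamma^j(b_{t+j}-\tilde\gamma b_{t+j+1})\le(1+\lambda H)\sup_sb_s.$$

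Since $\lambda H\le1/4$, dividing by $H$ proves (a).

**Part (b).** Fix $h_t$ with $P(h_t)>0$, and write $z=z(h_t)$. Let $\bar q$ be the mixture that starts from this weight and updates it by Bayes' rule alone. Lemma 2 applies to $\bar q$. With $\mathcal R^\sigma$ taken under $\bar q$, we have at $h_t$

$$V_{\bar q}^\sigma=zV_p^*+(1-z)V_{\hat p}^*-\mathcal R^\sigma,\qquad\mathcal R^\sigma\ge z(V_p^*-V_p^\sigma).$$

The weight of the rollouts that expire within $j$ steps is

$$v_j=\lambda\sum_{s\le t}(c_{t-s}-c_{t+j-s})\frac{N_s(h_t)}{\mu_t(h_t)}.$$

Telescope (3) over steps $t,\dots,t+j$, discard the rollouts branched after $t$, and cancel the action probabilities. With products taken over these steps,

$$\prod q\ge(1+\lambda)^{-j}\Big(z\prod p+(1-z-v_j)\prod\hat p\Big).$$

For any policy, the laws of $h_{t+j+1}$ under $q$ and $\bar q$ are therefore within total variation $j\lambda+v_j$. The two values then differ by at most $\chi=\sum_j\gamma^j(j\lambda+v_j)$. By part 3 of Lemma 2,

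$$z(V_p^*-V_p^{\pi^\circ})(h_t)\le13\Gamma+\zeta H+2\chi.$$

Divide by $z$ and take expectations under $P^{\pi^\circ}$. As in (9), $\mathbb E[v_j/z]\le j\lambda$. Together with (9) and $\sum_jj\gamma^j\le H^2$, this proves (b). ∎

### A.5 Proof of Theorem 4

**Part (a).** There is one action, and the real observations are independent fair bits. Put $b=\min\{\epsilon,R/4\}$. At steps $t\ge L$, the model outputs $o_{t-L}$ with probability $1/2+b$ and its complement otherwise. At earlier steps it is exact.

Under $P$, the ratios $\ell_t=\hat p(o_{t+1}\mid h_t)/p(o_{t+1})$ for $t\ge L$ are independent and uniform on $\{1\pm2b\}$. So $\mathbb E_P\ell_t^{-1}=(1-4b^2)^{-1}\le e^{6b^2}$.

Under every $N_s$, any $L+1$ consecutive bits are uniform, by induction on time. Hence, for large $t$ and $j<k$, the likelihood ratio of the critic's window under $N_{t-j}$ against $P$ is $\Lambda_j=\prod_{i=1}^{\min\{j,m\}}\ell_{t-i}$.

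The odds $X$ that the example is fictitious therefore satisfy $X\ge\lambda\sum_{j<n}c_j\Lambda_j$ for every $n\le k$. Since $c_j\ge1-j/k$, we have $\sum_{j<n}c_j\ge n/2$. Convexity of $1/x$ gives

$$\mathbb E_P[1/X]\le\frac2{\lambda n}\exp\big(6b^2\min\{n-1,m\}\big).$$

Because $6b^2\le R^2/2$, one of two cases holds.

- If $6b^2\le\lambda$, take $n=\lceil1/\lambda\rceil\le k$. The bound is at most $2e$.
- If $6b^2\le\log(e/(1-\beta))/(m+1)$, take $n=k$. The bound is at most $2e(1+\omega)/\omega\le4e$.

By Jensen's inequality,

$$\mathbb E_PD_{TV}(p,q_{L+m})=b\,\mathbb E_P\frac1{1+1/X}\ge\frac b{1+4e}\ge\frac{\min\{\epsilon,R\}}{48}.$$

**Part (b).** For $t\ge k$, the odds of a fictitious example at $(h_t,a_t)$ are at least

$$\frac\lambda2\,\frac{\pi(a_t)}{\pi_{\mathcal D}(a_t)}\prod_{u=t-\lfloor k/2\rfloor}^{t-1}\frac{\pi(a_u)\hat p(o_{u+1})}{\pi_{\mathcal D}(a_u)p(o_{u+1})}.$$

Under $P^\pi$, the logarithms of the factors in the product are i.i.d. with mean $D_{KL}(\pi\|\pi_{\mathcal D})-D_{KL}(p\|\hat p)>0$. As $k\to\infty$, the odds tend to infinity in probability, uniformly in $t\ge k$. So $q\to\hat p$, and bounded convergence proves the claim.

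**Part (c).** Let $n=\min\{H,k\}$ and $b=1/(130\sqrt n)$. There are two arms with Bernoulli rewards. Arm 0 has mean $1/2$ under both kernels. Arm 1 has mean $1/2+b$ under $p$ and $1/2-7b$ under $\hat p$. Both optimal value functions are constant, so $D=0$.

Define $\Phi(z)=(z-3/4)_+^2/(44b)$. Equation (10), which holds for every $k$, makes $z'$ a weighted harmonic mean of $z^+$ and $1-\beta\le1/2$. Hence

$$z'\le\rho z^++(1-\rho)/2. \tag{12}$$

Since $\Phi$ is convex, nondecreasing and zero at $1/2$, we get $\gamma\Phi(z')\le\gamma\rho\,\Phi(z^+)\le(1-1/n)\Phi(z^+)$.

For arm 0, $z^+=z$, so $\mathbb E_q[r-\frac12+\gamma\Phi(z')]\le\Phi(z)$.

For arm 1, $q(1)=1/2+b(8z-7)\in[1/4,3/4]$, and

$$\mathrm{Var}_q(z^+)=\frac{z^2(1-z)^2(8b)^2}{q(0)q(1)}\le22b^2.$$

Thus $\mathbb E_q\Phi(z^+)\le\Phi(z)+b/2$, and

$$\mathbb E_q[r-\tfrac12+\gamma\Phi(z')]\le b(8z-\tfrac{13}2)+(1-1/n)\Phi(z). \tag{13}$$

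The right side is at most $\Phi(z)$. This is immediate for $z\le13/16$. For larger $z$, it follows from $\Phi(z)/n\ge130^2b/(44\cdot256)\ge3b/2$.

So $\Phi$ is a Bellman supersolution, and $0\le V_q^*-H/2\le\Phi(z)$, where the lower bound comes from always playing arm 0. For $z\le3/4$ the right side of (13) is negative, so every optimal policy plays arm 0 there. By (12), it then stays in this region forever.

A zero reward gives $z^+\le z$ under either arm. By (12), $k$ consecutive zero rewards bring $z$ to at most $(1+\rho^k)/2<3/4$. Such a run occurs almost surely in the real environment. The policy therefore eventually plays only arm 0, and its normalized suboptimality tends to $b$. ∎
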